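# POLYNOMIAL REUSE OF FINITE ROLLOUT GROUPS: ADDITIVE AND MULTIPLICATIVE LIMITS ON OPTIMUM LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two binary coefficient rules on $G$ iid rollouts, combined affinely across reward weights with positive response, have minimax optimum loss $\Theta(G^{-2})$ over a fixed strongly concave target class. We determine, up to logarithmic factors, how far this rate improves when the rules may depend on the weight through a polynomial of degree $d$. The target is known to the designer, and coefficient magnitudes are unrestricted. If the response is positive, or if every local optimum of the surrogate must be accurate, the two resources add: the loss is $\Theta((G+d)^{-2})$. If only its global optima must be accurate, they multiply: the loss lies between constant multiples of $(Gd\log G)^{-2}$ and $\log^4(Gd)/(Gd)^2$. Thus $d=G$ permits loss $G^{-4}$ up to logarithms, but only through surrogates with spurious local optima. The construction rests on an approximation theorem. Every Lipschitz function on an interval is uniformly within $O(n^{-2}\log^2 n)$ of all maximizers of a bivariate polynomial of degree $n$, whereas direct polynomial approximation has worst-case error of order $n^{-1}$.

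## 1 INTRODUCTION

A reused coefficient rule has two limited resources: the rollouts it observes and its dependence on the reward weight. Anonymous (2027) proves that affine dependence with positive response forces $\Theta(G^{-2})$ loss at the best surrogate optimum. That work also observes that redesigning the rule at every weight removes the loss. We ask: *how much does polynomial dependence on the weight help, and does positive response limit the gain?*

An example shows why the resources might multiply. Let $p$ be the success probability and $\lambda$ the weight, and put $z=p-\tfrac12-\lambda$. For distinct small offsets $z_1,\dots,z_r$ with Lagrange basis $\ell_1,\dots,\ell_r$, consider the surrogate

$$-T\prod_{i=1}^r(z-z_i)^2+\sum_{i=1}^r\ell_i(z)g_i(\lambda).$$

As $T$ grows, its maximizer approaches the ridge $z=z_i$ with the largest $g_i(\lambda)$. A polynomial $g_i$ of degree $2r$ can be positive on exactly $r$ prescribed intervals. Hence $2r$ rollouts and weight degree $3r$ assign $r^2$ intervals of weights to ridges.

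This example serves only targets whose optima stay near one line. A general target bends at every scale, and its ridges must be adapted to it. We prove that they always can be (Sections 4 and 5). Parameter counting shows that the resulting rate is optimal up to logarithms. Positive response, or accuracy at every local optimum, rules out the gain (Section 3). Table 1 collects the rates.

Table 1: **Rollouts and weight degree either add or multiply.** All rows use the binary model and target class of Section 2.

| Weight degree | Response | Optima evaluated | Minimax loss | Source |
|---|---|---|---|---|
| $1$ | positive | best global | $\Theta(G^{-2})$ | Anonymous (2027) |
| $1$ | any | all global | $\Theta(G^{-2})$ | Proposition 1 |
| $d$ | positive | best global | $\Theta((G+d)^{-2})$ | Theorem 1 |
| $d$ | any | all local | $\Theta((G+d)^{-2})$ | Theorem 1 |
| $d$ | any | all global | $(Gd)^{-2}$ up to logarithms | Theorem 2 |

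## 2 POLYNOMIALLY REUSED COEFFICIENT RULES

Draw $G\ge2$ iid on-policy rollouts with binary outcomes, success probability $p$ and scores $s_i$. The update is $\widehat g=G^{-1}\sum_iA_is_i$. Coefficients are outcome-measurable, permutation-equivariant and stop-gradient, with no direct policy input. Under the usual integrability and score regularity conditions, $\mathbb E[\widehat g]=q(p)\nabla_\theta p$ for a polynomial $q$ of degree at most $G-1$. Every such polynomial is realized by a peer-count lookup (Anonymous, 2027, Theorem 1 and Lemma 1).

For $d\ge1$, the designer fixes $d+1$ rules before the weight is selected and uses

$$A_i^{(\lambda)}=\sum_{k=0}^d\lambda^kA_i^{(k)}. \tag{1}$$

The available fields are therefore exactly the polynomials $q(p,\lambda)$ of degree at most $G-1$ in $p$ and $d$ in $\lambda$. The surrogate is $\Phi(p,\lambda)=\int_{1/2}^pq(t,\lambda)\,dt$. Up to an added function of $\lambda$, every polynomial of degree at most $G$ in $p$ and $d$ in $\lambda$ is a surrogate.

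We retain the targets of Anonymous (2027). Let $I=[1/4,3/4]$, $\Lambda=[-3/8,3/8]$ and

$$\mathcal J=\{J\in C^2(I):J(1/2)=J'(1/2)=0,\ \ 1/2\le-J''\le3/2\}.$$

Let $x_J(\lambda)$ maximize $J_\lambda(p)=J(p)+\lambda p$ on $I$, and write $\mathcal L_J(\lambda,y)=J_\lambda(x_J(\lambda))-J_\lambda(y)$. Let $M_q(\lambda)$ and $M_q^{\rm loc}(\lambda)$ be the global and local maximizers of $\Phi(\cdot,\lambda)$ on $I$, including endpoints and non-strict maxima. A field has *positive response* if $\partial_\lambda q>0$ on $I\times\Lambda$. Define

$$\mathcal R^{+}_{G,d}=\sup_{J\in\mathcal J}\ \inf_{q:\,\partial_\lambda q>0}\ \sup_{\lambda\in\Lambda}\ \min_{y\in M_q(\lambda)}\mathcal L_J(\lambda,y),$$

$$\mathcal R^{\rm glob}_{G,d}=\sup_{J\in\mathcal J}\ \inf_{q}\ \sup_{\lambda\in\Lambda}\ \max_{y\in M_q(\lambda)}\mathcal L_J(\lambda,y).$$

Define $\mathcal R^{\rm loc}_{G,d}$ by using $M_q^{\rm loc}$ in the second formula. The earlier risk is $\mathcal R^+_{G,1}$. Once positive response is dropped, we charge the *worst* optimum in a tie, so the zero field gains nothing. Throughout, $c$ and $C$ are positive absolute constants.

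## 3 WHEN DO THE TWO RESOURCES ONLY ADD?

**Theorem 1** (Additive rate). *For all $G\ge2$ and $d\ge1$, each of $\mathcal R^+_{G,d}$ and $\mathcal R^{\rm loc}_{G,d}$ lies between*

$$\frac1{384^2(G+d+1)^2}\qquad\text{and}\qquad\frac C{(G+d)^2}.$$

*The same bounds hold for $\mathcal R^{\rm glob}_{G,d}$ when it is restricted to surrogates with a unique global maximizer at every weight. Strictly concave surrogates with positive response attain the upper bounds.*

*Proof idea.* Choose a target whose optimum oscillates around a line in the $(p,\lambda)$ plane. Under any of the three requirements, an accurate field vanishes on that line, or a nearby parallel one, once per oscillation. Its restriction to a line has degree below $G+d$. Appendix A gives the details.

For affine reuse, positive response can be removed at no cost in rate.

**Proposition 1** (Affine reuse with arbitrary response). *For all $G\ge2$, $\ cG^{-2}\le\mathcal R^{\rm glob}_{G,1}\le CG^{-2}$.*

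## 4 HOW SMALL CAN THE LOSS AT GLOBAL OPTIMA BE?

When both resources are large, the three requirements in Theorem 1 are costly.

**Theorem 2** (Multiplicative rate). *For all $G\ge2$ and $d\ge1$,*

$$\frac{c}{(Gd\log G)^2}\ \le\ \mathcal R^{\rm glob}_{G,d}\ \le\ \frac{C\log^4(Gd)}{(Gd)^2}. \tag{2}$$

The upper bound covers every target, every weight and every global maximizer. It improves on Theorem 1 once $\min(G,d)$ is large compared with $\log^2(Gd)$. At $d=G$, positive response leaves the loss at order $G^{-2}$, while arbitrary response permits $O(G^{-4}\log^4G)$.

*Proof idea.* A surrogate has $G(d+1)$ parameters. Ties between its maxima occur on hypersurfaces of degree $O(G^2)$, so it can make arbitrary left-or-right choices at only $O(Gd\log G)$ weights. This gives the lower bound. The upper bound applies the next theorem to the curve of true optima. Appendix C proves both bounds and treats boundary optima.

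## 5 APPROXIMATION BY POLYNOMIAL MAXIMIZERS

A polynomial $F(t,y)$ has *bidegree at most* $(n_1,n_2)$ if its degrees in $t$ and $y$ are at most $n_1$ and $n_2$.

**Theorem 3** (Positivity along a Lipschitz graph). *There is an absolute constant $C$ with the following property. Let $f:\mathbb R\to\mathbb R$ be $L$-Lipschitz, with $L>0$. Let $n_1,n_2\ge2$ satisfy $\min(n_1,n_2)\ge C\log^2(n_1n_2)$, and put*

$$\rho=\frac{C\log^2(n_1n_2)}{n_1n_2}.$$

*Then some real polynomial $F$ of bidegree at most $(n_1,n_2)$ satisfies:*

1. *for every $t\in[0,1]$, there is a $y$ with $F(t,y)>0$;*
2. *$F(t,y)<0$ unless $t\in[-\rho,1+\rho]$ and $|y-f(t)|\le L\rho$.*

*In particular, for every $t\in[0,1]$, all maximizers of $F(t,\cdot)$ lie within $L\rho$ of $f(t)$.*

Jackson's theorem gives error $O(L/n_1)$ through $F=-(y-X(t))^2$, with $X$ a polynomial. Theorem 3 reaches the reciprocal of the total number of coefficients, up to logarithms.

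*Proof idea.* Place about $ab$ small squares along the graph. Interpolation by polynomials of bidegree $(a,b)$ can create a positive spot in each square, but gives no lower bound on its width. We need spots whose projections cover every $t$.

The key step finds short arcs, of definite width, on which a typical polynomial has no zero. If some algebraic curve runs between many of the squares, we take arcs of that curve and apply Bézout's theorem. Otherwise every generic curve visits most squares through pieces that visit no other square. There are only $O(ab)$ pieces, so short horizontal segments work.

A change of basis then spreads the evaluation vectors evenly over the sphere. The vectors are nearly constant along a typical arc, and many arcs point in well separated directions. Powers of order $\log(ab)$ of the corresponding linear forms isolate those arcs. Appendix B gives the full proof.

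## 6 RELATED WORK

**Finite-group fields and optimum loss.** The polynomial description of fixed-sample expectations appears in Kimpara et al. (2023). Davis & Recht (2025) and Zheng (2026) use it for binary policy gradients. Mohri et al. (2026) obtain a quadratic minimax rate for the weighted gradient bias of a logarithmic reward. The closest work is Anonymous (2027), which supplies our model, the affine case and the alternation argument extended in Theorem 1. Theorem 2 shows that alternation does not give the true limit for polynomial reuse.

**Approximation by minimizers.** Marx et al. (2021) recover a function from moments by minimizing a Christoffel–Darboux polynomial in one variable, and prove $L^1$ rates slower than Jackson's. Henrion et al. (2023) study polynomial argmin models for discontinuous functions. Those works address recovery from data, whereas our target is known. We know of no earlier uniform rate for such models that beats Jackson's over the whole Lipschitz class.

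**Tools.** The change of basis is radial isotropic position (Tyler, 1987; Forster, 2002). Measuring angles by random hyperplanes is standard (Goemans & Williamson, 1995). The principle that a plane curve of degree $n$ can interact with order $n^2$ regions is familiar from polynomial partitioning (Guth & Katz, 2015). Our parameter-counting lower bound follows Warren (1968).

## 7 DISCUSSION AND LIMITATIONS

For polynomial reuse, the rate depends on which surrogate optima must be accurate. Local optima are limited by the degree of the field along a line. Global optima are limited, up to logarithms, by the number of its coefficients.

The logarithmic gap in Equation 2 remains open. The construction has very large constants and does not control coefficient size or estimator variance. It also gives no training guarantee: on the hard target of Theorem 1, every surrogate has a local optimum with loss $\Omega((G+d)^{-2})$ at some weight. We treat binary outcomes and one weight. Standardization of a mixed reward is generally not polynomial in the weight and is not covered.

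## A HARD TARGETS AND THE ADDITIVE RATE

Extend $J\in\mathcal J$ to a $C^1$ function on $\mathbb R$ with $J''=-1$ outside $I$. Let $\tilde x(\lambda)$ be the zero of $J'+\lambda$. This function is increasing and $2$-Lipschitz, and $x_J(\lambda)$ is its projection onto $I$. The curvature bounds give

$$\tfrac14|y-x_J(\lambda)|^2\le\mathcal L_J(\lambda,y)\le\tfrac34|y-\tilde x(\lambda)|^2\qquad(y\in I). \tag{3}$$

### A.1 Targets that encode signs

For $m\ge1$, put $h=1/(16m)$, $\lambda_j=2jh$ and $\xi_j=\tfrac12+\lambda_j$, where $1\le j\le m$.

**Lemma 1** (Sign targets). *For every $\sigma\in\{\pm1\}^m$ there is $J_\sigma\in\mathcal J$ such that, for every $j$,*

$$\mathcal L_{J_\sigma}(\lambda_j,y)<(384m)^{-2}\quad\Longrightarrow\quad h/12<\sigma_j(y-\xi_j)<h. \tag{4}$$

*Proof.* Let $\beta(x)=\cos^2(\pi x/2)$ on $[-1,1]$, and let $\beta=0$ elsewhere. Set $J_\sigma(1/2)=0$ and

$$J_\sigma'(p)=\frac12-p+\frac h4\sum_j\sigma_j\,\beta\!\left(\frac{p-\xi_j}h\right).$$

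The bumps have disjoint interiors and vanish at $1/2$. Their contribution to $J_\sigma''$ is at most $\pi/8<1/2$ in absolute value, so $J_\sigma\in\mathcal J$.

Since $J_\sigma'(\xi_j)+\lambda_j=\sigma_jh/4$, the optimum $x_j$ at $\lambda_j$ satisfies $h/6\le\sigma_j(x_j-\xi_j)\le h/2$. Finally, $(384m)^{-2}=\tfrac14(h/12)^2$. By (3), a smaller loss forces $|y-x_j|<h/12$. □

Any points $y_1,\dots,y_m$ satisfying the conclusion of (4) are increasing and interior to $I$.

### A.2 Proof of Theorem 1

**Lower bounds.** Take $m=G+d+1$ and $\sigma_j=(-1)^j$. Suppose a field $q$ has loss below $(384m)^{-2}$ on $J_\sigma$. In each case we find a nonzero polynomial of degree at most $G+d-1$ with $G+d$ roots, a contradiction.

*Positive response.* Choose a best maximizer $y_j$ at each $\lambda_j$. It is interior, so $q(y_j,\lambda_j)=0$. Because $q$ is strictly increasing in the weight, $q(y_j,y_j-\tfrac12)$ has the sign of $y_j-\xi_j$, which is $\sigma_j$. Thus $q(p,p-\tfrac12)$ changes sign $m-1$ times.

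In the remaining cases, $q(\cdot,\lambda_j)\not\equiv0$, since otherwise $\xi_j$ would be a maximizer violating (4). Choose $\tau\in(0,h/12)$ with $q(\xi_j+\tau,\lambda_j)\ne0$ for all $j$. Put $P(\lambda)=q(\tfrac12+\lambda+\tau,\lambda)$, a nonzero polynomial.

*All local optima.* If $P(\lambda_j)<0$, the surrogate has a local maximizer to the left of $\xi_j+\tau$, and (4) forces $\sigma_j=-1$. If $P(\lambda_j)>0$, it has one to the right, and $\sigma_j=1$. So $P$ changes sign $m-1$ times.

*Unique global optima.* A unique maximizer $y(\lambda)$ on a compact interval is continuous in $\lambda$. By (4), $y(\lambda)-\tfrac12-\lambda-\tau$ has sign $\sigma_j$ at $\lambda_j$. It therefore vanishes in each interval $(\lambda_j,\lambda_{j+1})$. At such a weight the maximizer is interior, so $P(\lambda)=0$.

**Upper bounds.** We use the theorem of Lorentz & Zeller (1968). For $n\ge1$, a monotone $L$-Lipschitz function on an interval of length at most one is within $CL/n$ of a polynomial of degree at most $n$ with the same monotonicity. Adding a linear term of size $1/n$ makes the derivative of that polynomial nonzero throughout the interval.

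If $G\ge d$, approximate $J'$ within $\varepsilon\le C/G$ by a decreasing polynomial $u$ of degree at most $G-1$. Take $q=u(p)+\lambda$. As in Anonymous (2027, Lemma 2), optimality of the surrogate maximizer $y$ and strong concavity give

$$\mathcal L_J(\lambda,y)\le\varepsilon|x_J-y|-\tfrac14|x_J-y|^2\le\varepsilon^2.$$

If $d>G$, approximate $\tilde x$ on $\Lambda$ within $\varepsilon\le C/d$ by an increasing polynomial $X$ of degree at most $d$. Take $q=X(\lambda)-p$. The maximizer $y$ is the projection of $X(\lambda)$ onto $I$. Either $y=x_J(\lambda)$ or $|y-\tilde x(\lambda)|\le\varepsilon$, so (3) bounds the loss by $\varepsilon^2$.

Both surrogates are strictly concave and have positive response. □

### A.3 Proof of Proposition 1

The upper bound follows from Theorem 1. For the lower bound, take $m=2G+1$ and alternating signs. Suppose $q=u+\lambda v$ has loss below $(384m)^{-2}$, and choose global maximizers $y_j$ at the weights $\lambda_j$.

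The polynomial $P=v\,[u+(p-\tfrac12)v]$ has degree at most $m-2$. Stationarity gives $P(y_j)=(y_j-\xi_j)v(y_j)^2$, so these values alternate weakly in sign. The divided difference of $P$ at all $m$ points is zero, and its terms have a common weak sign. Each term therefore vanishes.

Hence $v(y_j)=u(y_j)=0$ for every $j$, and $u=v=0$. Every point is then a maximizer, contradicting (4). □

## B POSITIVITY ALONG A LIPSCHITZ GRAPH

Write $z=(t,y)$. Let $V$ be the space of real polynomials of bidegree at most $(a,b)$, with $a,b\ge1$. We use Bézout's theorem in this form: two coprime members of $V$ have at most $2ab$ common zeros.

Call $P\in V$ *generic* if it is irreducible over $\mathbb C$, its $t^ay^b$ coefficient is nonzero, and its gradient does not vanish on its real zero set $Z(P)$. By the theorems of Bertini and Sard, almost every $P\in V$ is generic.

### B.1 Pieces of a curve and isotropic position

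**Lemma 2** (Steep and shallow pieces). *For generic $P$, the set $Z(P)$ is a disjoint union of at most $14ab$ pieces. Each piece is a point or a smooth arc, and meets every horizontal line at most once. Each arc is either steep, with $|\Delta y|>2|\Delta t|$ on every chord, or shallow, with $|\Delta y|<2|\Delta t|$ on every chord.*

*Proof.* Let $E\subset Z(P)$ consist of the points where the tangent has slope $\kappa\in\{0,2,-2\}$. These points satisfy $P_t+\kappa P_y=0$. That polynomial is nonzero, since an irreducible polynomial of total degree at least two is not a function of one linear form. It has smaller total degree than $P$, so it is coprime to $P$. Hence $|E|\le6ab$.

The coordinate $y$ is strictly monotone on each component of $Z(P)\setminus E$, so these components are open arcs. The tangent on an arc never has slope $\pm2$. Thus the arc is steep or shallow throughout.

Each end of an arc tends to a point of $E$ or to infinity. Each point of $E$ accounts for two ends. At most $2a+2b$ ends are unbounded, because $Z(P)$ meets the boundary of any axis-parallel square in at most that many points. There are consequently at most $6ab+a+b\le8ab$ arcs. □

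The next lemma is the isotropic position of Tyler (1987) and Forster (2002). We prove the version needed here. Write $\widehat w=w/|w|$.

**Lemma 3** (Isotropic position). *Let $w$ be a random vector in $\mathbb R^N$ that lies in each hyperplane through the origin with probability zero. After an invertible linear change of coordinates, $\mathbb E[\widehat w\widehat w^{\top}]=\mathrm{Id}/N$.*

*Proof.* By compactness of the sphere, there is $\delta\in(0,1)$ with $\Pr(|\langle e,\widehat w\rangle|<\delta)\le1/(2N)$ for every unit vector $e$. Consider $\Psi(B)=\mathbb E\log(\widehat w^{\top}B\widehat w)$ on positive definite matrices of determinant one.

If $B$ has largest eigenvalue $\alpha\ge1$, its smallest is at least $\alpha^{-(N-1)}$. Taking $e$ to be a top eigenvector gives $\Psi(B)\ge\tfrac12\log\alpha+2\log\delta$. Thus $\Psi$ has a minimizer $B$.

Replace $w$ by $B^{1/2}w$. Differentiating along $e^{\varepsilon H}$ gives $\mathbb E[\widehat w^{\top}H\widehat w]=0$ for every symmetric traceless $H$. This is the claim. □

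### B.2 Arcs that a typical polynomial avoids

In this subsection and the next, the points $z_j=(t_j,y_j)$, $1\le j\le m$, and the bidegree satisfy

$$|t_i-t_j|\ge10,\qquad|y_i-y_j|\le|t_i-t_j|\quad(i\ne j),\qquad m\le ab\le2m. \tag{5}$$

Set $K=20000$.

**Lemma 4** (A random arc with few zeros). *There are a subspace $W\subseteq V$ containing the constants, with $\dim W\ge m$, and a random triple $(j,\gamma,\zeta)$ with the following properties. Here $j$ is an index, $\gamma$ is an arc and $\zeta\in\gamma$.*

1. *Each index has probability at most $100/m$.*
2. *The arc $\gamma$ lies within distance $4$ of $z_j$. Its $t$-projection is an interval of length at least $1/K$.*
3. *Every nonzero $P\in W$ has $\Pr(P(\zeta)=0)=0$.*
4. *Almost every $P\in W$ has $\Pr(P\text{ has a zero on }\gamma)\le1/50$.*

*Proof.* Let $Q_j=z_j+[-1,1]^2$. For generic $P$, call $j$ *active* if some piece from Lemma 2 meets both $Q_j$ and another square.

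With $T=|t_i-t_j|\ge10$, any chord from $Q_j$ to $Q_i$ satisfies

$$|\Delta y|\le T+2\le2(T-2)\le2|\Delta t|.$$

A piece witnessing that $j$ is active is therefore shallow, and it spans at least $8$ in $t$. It contains a subarc $\Gamma_j$ of $t$-length one that starts in $Q_j$. This subarc lies in $z_j+[-2,2]\times[-3,3]$, hence within distance $4$ of $z_j$. The subarcs for different indices are disjoint.

*Case 1: some generic $P_0$ has at least $m/100$ active indices.* Let $W$ be a complement of $\mathbb RP_0$ in $V$ that contains the constants. Then $\dim W=ab+a+b\ge m$. Choose $j$ uniformly among the active indices, and choose $\zeta\in\Gamma_j$ with uniform $t$-coordinate. Cut $\Gamma_j$ into $K$ open subarcs of equal $t$-length, and let $\gamma$ be the one containing $\zeta$.

The only multiples of $P_0$ in $V$ are scalar multiples. So a nonzero $P\in W$ is coprime to $P_0$ and has at most $2ab\le4m$ zeros on $Z(P_0)$. This proves property 3. There are at least $mK/100$ equally likely disjoint subarcs, so the probability in property 4 is at most $400/K=1/50$.

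*Case 2: every generic polynomial has fewer than $m/100$ active indices.* Let $W=V$. Choose $j$ uniformly and $\zeta$ uniformly in $Q_j$; property 3 is then immediate. Cut $Q_j$ into $K$ vertical strips of equal width. Let $\gamma$ be the open horizontal segment through $\zeta$ across its strip.

Fix a generic $P$, and let $\nu_j$ count its pieces that meet $Q_j$. A piece meeting an inactive square meets no other square. The sum of $\nu_j$ over inactive indices is therefore at most $14ab\le28m$. Each horizontal line contains at most $\nu_j$ zeros in $Q_j$. Hence

$$\Pr(P\text{ has a zero on }\gamma)\le\frac1{100}+\frac1m\sum_{j\text{ inactive}}\frac{\nu_j}K\le\frac1{100}+\frac{28}K\le\frac1{50}.$$

Properties 1 and 2 hold by construction in both cases. □

### B.3 Isolating a constant fraction of the points

Let $B_j$ be the open disc of radius $5$ about $z_j$. By (5), these discs are disjoint.

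**Lemma 5** (One round). *Suppose the points in (5) have diameter at most $R$, and let the integer $s$ satisfy $m(R+4)^2(2/3)^{2s}\le1$. There are a set $S$ of at least $m/208$ indices and a polynomial $F$ of bidegree at most $(2sa+2,2sb+2)$ such that*

$$\{F\ge0\}\subseteq\bigcup_{j\in S}B_j.$$

*For each $j\in S$, the $t$-projection of $\{F>0\}\cap B_j$ contains a closed interval of length $1/K$.*

*Proof.* Take $W$ and $(j,\gamma,\zeta)$ from Lemma 4, and put $N=\dim W$. Let $w(z)\in\mathbb R^N$ list the values at $z$ of a basis of $W$. It never vanishes, because $W$ contains the constants. By property 3 and Lemma 3, we can choose the basis so that $\widehat w(\zeta)$ is isotropic. Markov's inequality gives, for every unit vector $u$,

$$\Pr\big(|\langle\widehat w(\zeta),u\rangle|>1/2\big)\le4/N\le4/m. \tag{6}$$

*Directions are nearly constant along most arcs.* Let $g$ be a standard Gaussian vector in $\mathbb R^N$, and put $P_g=\langle g,w\rangle$. Call a triple *good* if $P_g$ has a zero on $\gamma$ with $g$-probability at most $1/25$. By property 4, Fubini's theorem and Markov's inequality, the random triple is good with probability at least $1/2$.

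The probability that $P_g(z)$ and $P_g(\zeta)$ have opposite signs equals the angle between $w(z)$ and $w(\zeta)$ divided by $\pi$. For $z\in\gamma$, opposite signs force a zero on $\gamma$. A good triple therefore satisfies

$$\angle\big(w(z),w(\zeta)\big)\le\pi/25\qquad(z\in\overline\gamma), \tag{7}$$

where continuity extends the bound to the closure.

*Many arcs have separated directions.* Select good triples greedily. Require distinct indices, and require the vectors $\widehat w(\zeta)$ to have pairwise inner products at most $1/2$ in absolute value. By property 1 and (6), each selection excludes probability at most $104/m$. We can therefore select at least $m/208$ triples. Write them as $(j,\gamma_j,\zeta_j)$ for $j\in S$, and put $u_j=\widehat w(\zeta_j)$.

For $z\in\overline{\gamma_j}$ and $i\in S\setminus\{j\}$, Equation 7 gives

$$\langle\widehat w(z),u_j\rangle\ge\cos(\pi/25)>0.99,\qquad|\langle\widehat w(z),u_i\rangle|\le\tfrac12+\tfrac\pi{25}<0.63.$$

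The ratio of the second quantity to the first is below $2/3$.

*The polynomial.* Define

$$F_0(z)=\sum_{i\in S}\big(25-|z-z_i|^2\big)\,\langle w(z),u_i\rangle^{2s}.$$

Outside the discs $B_i$, $i\in S$, every term is nonpositive. On $\overline{\gamma_j}$ we have $|z-z_j|\le4$ and $|z-z_i|\le R+4$, so

$$F_0(z)\ge\big[\,9-m(R+4)^2(2/3)^{2s}\,\big]\langle w(z),u_j\rangle^{2s}>0.$$

Subtract a positive constant smaller than the minimum of $F_0$ on these finitely many compact arcs. The resulting polynomial $F$ has the stated properties. □

### B.4 Proof of Theorem 3

We combine polynomials through the following observation. If the sets $\{F_i\ge0\}$ are pairwise disjoint, then $F=-\prod_i(-F_i)$ satisfies

$$\{F>0\}=\bigcup_i\{F_i>0\},\qquad\{F\ge0\}=\bigcup_i\{F_i\ge0\}. \tag{8}$$

Fix integers $a_0,b_0\ge2$, and put $M=a_0b_0$ and $\eta=1/(10(M-1))$. Measure $t$ in units of $\eta$ and $y$ in units of $L\eta$. Then $f$ is $1$-Lipschitz, and the interval to cover is $[0,10(M-1)]$.

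Take $z_j=(10j,f(10j))$ for $0\le j<M$. Every subset of these points satisfies the spacing conditions in (5) and has diameter at most $15M$. A single $s=O(\log M)$ therefore serves in every application of Lemma 5.

**Reaching every disc.** Apply Lemma 5 repeatedly to the points not yet selected. With $\vartheta=207/208$, round $r\ge0$ starts with $m_r\le\vartheta^rM$ points. There are $O(\log M)$ rounds.

In round $r$, start from $(\lceil\vartheta^{r/2}a_0\rceil,\lceil\vartheta^{r/2}b_0\rceil)$. Decrease the entries by one for as long as they stay positive and their product stays at least $m_r$. The resulting pair $(a,b)$ satisfies $m_r\le ab\le2m_r$, as required.

Different rounds select disjoint discs, so (8) combines their polynomials into one polynomial $H$. Summing the geometric series bounds its bidegree by

$$O\big((a_0+\log M)\log M\big)\qquad\text{and}\qquad O\big((b_0+\log M)\log M\big). \tag{9}$$

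The polynomial $H$ is negative outside $\bigcup_jB_j$. For every $j$, the $t$-projection of $\{H>0\}$ contains a closed interval of length $1/K$ inside $(10j-5,10j+5)$.

**Covering every $t$.** For integers $|i|\le10K$, put

$$H_i(t,y)=H(t-i/K,\ y-40i).$$

The translates of the $j$th interval cover $[10j-5,10j+5]$. Thus every $t\in[0,10(M-1)]$ has $H_i(t,y)>0$ for some $i$ and $y$.

If $H_i(t,y)\ge0$, then some $j$ has $|t-10j|<15$ and $|y-40i-f(10j)|<5$. It follows that $|y-40i-f(t)|<20$. The sets $\{H_i\ge0\}$ are consequently disjoint, and (8) combines the $H_i$ into one polynomial $F$.

The bidegree of $F$ still has the order given in (9). In the original units, $F$ satisfies both conclusions of the theorem with $(400K+20)\eta=O(1/M)$ in place of $\rho$.

**Choosing the degrees.** Let $\ell=\log(n_1n_2)$, and set $a_0=\lfloor n_1/(C_0\ell)\rfloor$ and $b_0=\lfloor n_2/(C_0\ell)\rfloor$ for a large absolute constant $C_0$. If $\min(n_1,n_2)\ge2C_0\ell^2$, then $a_0,b_0\ge\max(2,\ell)$ and $\log M\le\ell$. The bidegree of $F$ is then at most $(n_1,n_2)$. Also $M\ge n_1n_2/(4C_0^2\ell^2)$, which gives the stated $\rho$. □

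## C PROOF OF THE MULTIPLICATIVE RATE

### C.1 Upper bound

Fix a large absolute constant $C_1$. If $\min(G,d)<C_1\log^2(Gd)$, Theorem 1 already gives

$$\mathcal R^{\rm glob}_{G,d}\le\mathcal R^{\rm loc}_{G,d}\le\frac C{\max(G,d)^2}\le\frac{CC_1^2\log^4(Gd)}{(Gd)^2}.$$

Otherwise Theorem 3 applies with $n_1=d-2$ and $n_2=G-4$. It gives $\rho=O(\log^2(Gd)/(Gd))$, and $\rho\le1/12$ if $C_1$ is large enough.

Fix $J\in\mathcal J$, and put $\lambda_-=-J'(1/4)$ and $\lambda_+=-J'(3/4)$. The interval $[\lambda_-,\lambda_+]\subseteq\Lambda$ has length less than one, and $\tilde x$ maps it onto $I$. Let $f(\lambda)$ be the projection of $\tilde x(\lambda)$ onto $[\tfrac14+3\rho,\tfrac34-3\rho]$.

Rescale $[\lambda_-,\lambda_+]$ to $[0,1]$ and apply Theorem 3 with $L=2$. We obtain a polynomial $F(\lambda,p)$ that is positive at some $p$ for each $\lambda\in[\lambda_-,\lambda_+]$. It is negative unless

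$$\lambda_--\rho\le\lambda\le\lambda_++\rho\qquad\text{and}\qquad|p-f(\lambda)|\le2\rho. \tag{10}$$

At a boundary optimum, loss can be linear in distance. We handle these weights with two further factors:

$$F_+=\rho^4(\lambda-\lambda_+)-(p-\tfrac34)^2,\qquad F_-=\rho^4(\lambda_--\lambda)-(p-\tfrac14)^2.$$

For $\lambda\in\Lambda$, each is nonnegative only within $\rho^2$ of its endpoint of $I$. By (10), $F$ is nonnegative only on $[\tfrac14+\rho,\tfrac34-\rho]$. The three nonnegativity sets are thus disjoint over $\Lambda$.

Take $\Phi=FF_+F_-$. Its degrees are at most $G$ in $p$ and $d$ in $\lambda$, so a rule of the form (1) realizes it. For every $\lambda\in\Lambda$, one factor is positive somewhere in $I$. By (8), one factor is positive at every global maximizer $y$.

If that factor is $F$, then $\tilde x(\lambda)$ is within $2\rho$ of $I$. Hence $|\tilde x(\lambda)-f(\lambda)|\le5\rho$ and $|y-\tilde x(\lambda)|\le7\rho$. Equation 3 bounds the loss by $37\rho^2$.

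If that factor is $F_\pm$, then $x_J(\lambda)$ is the corresponding endpoint and $|y-x_J(\lambda)|\le\rho^2$. Since $|J_\lambda'|\le3/4$ on $I$, the loss is at most $\rho^2$. □

### C.2 Lower bound

We use the following bound of Warren (1968). For $m\ge N$, the complement of the zero sets of $m$ real polynomials of degree at most $D$ in $\mathbb R^N$ has at most $2(4eDm/N)^N$ connected components.

Up to a function of $\lambda$, write

$$\Phi_\omega(p,\lambda)=\sum_{i=1}^G\sum_{k=0}^d\omega_{ik}\,p^i\lambda^k,\qquad\omega\in\mathbb R^N,\quad N=G(d+1).$$

With the weights and points of Lemma 1, define the continuous functions

$$\Delta_j(\omega)=\max_{[\xi_j,\,3/4]}\Phi_\omega(\cdot,\lambda_j)-\max_{[1/4,\,\xi_j]}\Phi_\omega(\cdot,\lambda_j).$$

If $\mathcal R^{\rm glob}_{G,d}<(384m)^{-2}$, Lemma 1 shows that every $\sigma\in\{\pm1\}^m$ is the strict sign vector of $(\Delta_1,\dots,\Delta_m)$ at some $\omega$.

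**Ties lie on a hypersurface.** Fix $j$, and let $\phi=\Phi_\omega(\cdot,\lambda_j)$ have $p^G$ coefficient $\phi_G$. Put

$$\psi(p)=(p-\tfrac14)(p-\tfrac34)(p-\xi_j)\,\phi'(p),\qquad T_j(\omega)=\phi_G\operatorname{Disc}_x\operatorname{Res}_p\big(\psi,\ x-\phi\big).$$

The Sylvester matrix has size $2G+2$, and the resultant has formal degree $G+2$ in $x$. Hence $T_j$ is a polynomial in $\omega$ of degree at most $(2G+2)^2+1\le10G^2$. It is nonzero at $\omega$ exactly when $\phi_G\ne0$, the roots of $\psi$ are simple, and $\phi$ takes distinct values at them.

The polynomial $T_j$ is not identically zero. For $\phi=p^G-G\kappa^{G-1}p$ with $\kappa$ large, the critical values are $(1-G)\kappa^G$ times the distinct $(G-1)$th roots of unity. The values at $1/4$, $\xi_j$ and $3/4$ are distinct and of order $\kappa^{G-1}$.

Both maxima in $\Delta_j$ are attained at roots of $\psi$. If $T_j\ne0$ and the maxima were equal, both would be attained at the same root, which must be $\xi_j$. Then $\phi'(\xi_j)=0$, so $\xi_j$ would be a double root of $\psi$. Therefore $T_j\ne0$ implies $\Delta_j\ne0$.

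**Counting.** The sign vector of $(\Delta_1,\dots,\Delta_m)$ is constant on each component of $\{\omega:T_j(\omega)\ne0\text{ for all }j\}$. This set is dense, and each strict sign vector persists under small perturbations. All $2^m$ sign vectors therefore occur on it. For $m\ge N$, Warren's bound gives

$$2^m\le2\,\big(40eG^2m/N\big)^N.$$

This fails for $m=\lceil C_2N\log G\rceil$ with a large absolute constant $C_2$. For that $m$,

$$\mathcal R^{\rm glob}_{G,d}\ge(384m)^{-2}\ge\frac c{(Gd\log G)^2}.\qquad\square$$
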